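# One Lloyd Step per Pass Is Optimal for Spectrally Separated Clusters in Subquadratic Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

On well-clusterable data, Lloyd's algorithm converges to the true clusters, but every iteration reads the whole input. Braverman, Meyerson, Ostrovsky, Roytman, Shindler, and Tagiku (SODA 2011) showed that on $\sigma$-separable data a re-centering step can be run on a small sample, so that it needs no pass of its own. We ask whether passes can also be saved under the spectral proximity condition of Kumar and Kannan, a standard assumption for exact recovery.

With subquadratic memory and worst-case order, they essentially cannot. Consider $n$ points in $\mathbb R^d$ that form two clusters with a large proximity parameter $c$. From a warm start, $p$ Lloyd steps mislabel at most a fraction $(8/c^2)^{2p+2}$ of the points. We prove that every randomized $p$-pass algorithm with $d^2/(Kp^3)$ bits of memory mislabels a fraction $(Kc^2)^{-(2p+2)}$ on some such input. Here $K$ is an absolute constant, and $n$ must be large enough in terms of $c$, $p$, and the memory.

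Consequently, exact recovery takes $\Theta(1+\log n/\log c)$ passes for every memory size from $O(\log n)$ points up to $\min\{d^2/\log^4 n,\ n^{2-\Omega(1)}\}$ bits. When $c\to\infty$ and $c,d=n^{o(1)}$, the number of passes is $(\frac14+o(1))\log_c n$.

We also show when sampling does help. Under spectral proximity, about $\lambda d$ sampled points gain a factor $\lambda$ over Lloyd's algorithm in each pass. Under proximity in the Frobenius norm, which implies $\sigma$-separability, the optimal $k$-means partition can be found in a constant number $p\ge3$ of passes with $n^{O(1/p)}+O(k\log n)$ points, and $n^{\Omega(1/p)}$ points are necessary.

## 1 Introduction

We study the recovery of a clustering from a stream of points in Euclidean space. An algorithm reads the stream $p$ times, in an order that it does not control. It must then be able to say which cluster each point belongs to.

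The usual method is to find rough centers and improve them by Lloyd steps [14]. Kumar and Kannan [13] explained why this works. If every point lies on the correct side of the boundaries between clusters, with a margin that is large compared to the spectral norm of the noise, then Lloyd steps converge to the exact clustering. Awasthi and Sheffet [2] weakened the required condition. The method stores little more than the centers, but it spends one pass on each step.

There is good reason to hope for fewer passes. Braverman et al. [5] considered the $\sigma$-separable data of Ostrovsky, Rabani, Schulman, and Swamy [18]. Their re-sampling method keeps a few points from each cluster during the first pass and performs the re-centering step in memory. An algorithm could also update its centers within a pass, keep a sketch, or store the points that look ambiguous.

Our main result, Theorem 4.1, limits all such methods. Under the spectral condition, an algorithm that cannot store nearly $d$ points reduces the error at the same rate as Lloyd's algorithm, up to a constant factor per pass. This holds for two clusters of equal size, with unlimited computation, and for any way of representing the output. Theorem 5.1 derives the number of passes needed for exact recovery. For example, when $n=d$, exact recovery with constantly many passes and $d^{1.99}$ bits requires a proximity parameter polynomial in $d$.

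Both the memory bound and the choice of norm matter. Theorem 2.2 shows that re-sampling beats Lloyd's rate by any desired factor once somewhat more than $d$ points fit in memory. If noise is measured in the Frobenius norm, as it is for $\sigma$-separability, the sample size does not depend on $d$ at all. Table 1 compares the bounds.

| Result | Proximity | Memory | Fraction mislabeled |
|---|---|---|---|
| Lloyd (Theorem 2.1, after [13, 2]) | either norm | $O(k)$ points | $\le(8/c^2)^{2p+2}$ |
| **Any algorithm (Theorem 4.1)** | spectral, $k=2$ | $d^2/(Kp^3)$ bits | $\ge(Kc^2)^{-(2p+2)}$ |
| Re-sampling (Theorem 2.2) | spectral | $O((d+k)(p\lambda+\log pd))$ points | $\le8\lambda^{-p}c^{-4p-4}$ |
| Re-sampling (Theorem 2.2) | Frobenius | $O(k+p\lambda)$ points | $\le8\lambda^{-p}c^{-4p-4}$ |

*Table 1: Error after $p$ passes from a warm start, for $c\ge20$. The lower bound assumes $n\ge d(Kc^2)^{2p+2}$. Theorem 4.1 also covers smaller $n$.*

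The lower bound concerns the labels of points and uses a worst-case order. It says nothing about random order, or about memory above $d^2$ bits.

### 1.1 Related Work

Approximating the $k$-means *cost* of a stream is well understood. Coresets can be maintained in one pass using a number of words independent of $n$ [7], and separable data has smaller coresets [3]. In high dimension, however, noise can make up almost all of the cost. A good approximation to the cost then need not determine the clusters.

Arthur and Vassilvitskii [1] and Vattani [23] built inputs on which Lloyd's algorithm is slow. Roughgarden and Wang [20] proved that computing its final solution is PSPACE-complete. These results are about one particular algorithm. Ours is about all streaming algorithms, on inputs where Lloyd's algorithm converges geometrically.

The closest lower bound we know is due to Price and Xun [19]. They showed that approximating the top eigenvector of a stream to error $1/\mathrm{poly}(R)$, where $R$ is the spectral ratio, takes $d^2/\mathrm{poly}(R)$ bits. Their bound is for one pass. Kacham and Woodruff [12] showed that the power method is nearly optimal in rounds among algorithms that make linear measurements. Garg, Hastings, Pabbaraju, and Sharan [8] proved multi-pass memory bounds for detecting planted structures. We know of no earlier bound on the passes needed for exact recovery under the proximity condition.

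### 1.2 High Level Ideas

The centroid of a cluster is a linear function of the labels of the points. The label of a point is a threshold function of the centroids. A clustering can therefore encode a layered threshold network.

We divide the points into levels. The labels of level $j-1$ write a key $s_{j-1}\in\{\pm1\}^m$ into one block of coordinates of the centroid. The points of level $j$ contain the rows of a random matrix $M_j$, so their labels depend on $M_js_{j-1}$. These labels write the next key $s_j$ into the next block. If each level is smaller than the previous one by a factor $\Theta(c^4)$, then influence runs almost entirely in one direction. This is also the factor by which a Lloyd step reduces the error.

We present the levels in reverse order. An algorithm then meets $M_j$ before it has learned $s_{j-1}$, and it cannot remember enough of $M_j$ to use the key afterwards. It should therefore advance by only one level per pass.

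Two obstacles remain. First, with an ordinary threshold, partial knowledge of one key gives partial knowledge of the next. We attach many thresholds with alternating signs to each row. Together they compute a square wave, which destroys partial knowledge.

Second, *every* point needs a margin. This event is exponentially unlikely, and conditioning on it makes the levels dependent. The event becomes less likely with each added level, so we cannot pay for it all at once. We instead prove a local statement: the transcript does not reveal much about the keys of a level until it has revealed much about the keys of a neighboring level.

### 1.3 Our Techniques vs. Prior Work

Presenting a chain backwards is the standard idea of pointer chasing [17, 9]. A table of $m$ pointers has only about $m\log m$ bits. We need layers that hold $m^2$ bits in $m$ dimensions, with bounded spectral norm and a margin.

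Square waves applied to Gaussian measurements appear in the quantizers of Boufounos [4]. Testing a short summary of a random matrix against many robustly independent vectors is an idea used by Marsden, Sharan, Sidford, and Valiant [15]. Our contributions are the tail bound of Lemma 3.2, the local argument in Theorem 3.1, and an embedding that uses exactly one Lloyd step per layer.

Theorem 2.1 is a quantitative form of the analyses in [13, 2], and we do not claim it as new. Theorem 2.2 combines the re-sampling idea of [5] with variance reduction, as in [11, 6]. The resulting $n^{1/p}$ tradeoff resembles the one for selection [16].

### 1.4 Definitions

Logarithms are base 2. We write $|x|$ for Euclidean length and $\|Y\|$ for the spectral norm.

The input has a target partition $T_1,\dots,T_k$, where $k\ge2$. The clusters have sizes $n_r$ and distinct centroids $\mu_r$. For $x\in T_r$ let $z_x=x-\mu_r$, and let $Z\ne0$ be the matrix with rows $z_x$.

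Let $\|Y\|_*$ denote $\sqrt k\,\|Y\|$ in the *spectral* case and $\|Y\|_F$ in the *Frobenius* case. Put $N=\|Z\|_*$ and $\Delta_r=N/\sqrt{n_r}$.

**Definition 1.1. ($c$-proximity)** *The input is $c$-proximal if, for all $r\ne r'$ and all $x\in T_r$,*
$$|x-\mu_{r'}|^2-|x-\mu_r|^2\ \ge\ c\,(\Delta_r+\Delta_{r'})\,|\mu_r-\mu_{r'}|.$$

In other words, $x$ is at distance at least $c(\Delta_r+\Delta_{r'})/2$ from the bisecting hyperplane, on its own side. Averaging over $T_r$ gives
$$|\mu_r-\mu_{r'}|\ge c(\Delta_r+\Delta_{r'}).\tag{1}$$
For $k=2$, the spectral case agrees with the conditions of [13, 2] up to a constant factor in $c$.

**Definition 1.2. (Warm start)** *The error of centers $\nu_1,\dots,\nu_k$ is $\mathrm{err}(\nu)=(\sum_r|\nu_r-\mu_r|^2/\Delta_r^2)^{1/2}$. A warm start is a list of centers of error at most 1.*

**Definition 1.3. ($p$-pass algorithm)** *The algorithm knows $n,d,k,c$ and reads the stream $p\ge1$ times in the same order. It is then shown the stream once more and must label each point on arrival. Mistakes are counted under the best renaming of the clusters.*

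An algorithm that outputs centers is a special case, with each point labeled by its nearest center. All our algorithms have this form.

For upper bounds we assume exact arithmetic and count stored points, as in [5]. For lower bounds we count the $S\ge1$ bits kept between consecutive points, and we allow unlimited computation and free randomness. The hard inputs have $O(\log n)$-bit coordinates, so a Lloyd step on them needs $O(d\log n)$ bits.

## 2 Streaming Algorithms

Algorithm 1 describes one pass. It computes the exact sum and size of each current cluster, and it samples points in proportion to their cost. It then runs Lloyd steps in memory, using the sample only to estimate how the sums and sizes change. With $t=0$ and $J=1$ it is an ordinary Lloyd step.

**Algorithm 1** One pass from centers $\nu$, with $t$ samples and $J$ steps in memory.

```
 1: W ← 0;  sum[r] ← 0 and size[r] ← 0 for all r
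 2: for each point x of the stream do
 3:     ℓ(x) ← index of the center in ν nearest to x
 4:     y_x ← x − ν[ℓ(x)];  W ← W + |y_x|²
 5:     add x to sum[ℓ(x)] and 1 to size[ℓ(x)]
 6:     if y_x ≠ 0, put x in each of t slots independently
            with probability |y_x|²/W
 7: give the point x in each slot the weight ω_x = W/(t|y_x|²)
 8: ν′ ← ν
 9: repeat J times
10:     π(x) ← index of the center in ν′ nearest to x, for each sample x
11:     χ_r(x) ← ω_x·(1[π(x)=r] − 1[ℓ(x)=r]), for each sample x and each r
12:     ν′[r] ← (sum[r] + Σ_x χ_r(x)·x) / (size[r] + Σ_x χ_r(x)), for each r
13: return ν′
```

The next three statements are proved in Appendix A.

**Theorem 2.1.** *Let the input be $c$-proximal in either norm, with $c\ge20$. Centers of error $\varepsilon\le c/8$ mislabel at most $8\varepsilon^2n/c^4$ points, and one Lloyd step reduces their error to at most $8\varepsilon/c^2$. Hence $p$ Lloyd steps from a warm start mislabel at most $(8/c^2)^{2p+2}n$ points.*

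**Theorem 2.2.** *Let the input be $c$-proximal with $c\ge20$, and let $\lambda\ge1$. Run Algorithm 1 for $p$ passes from a warm start, with a suitable $J=O(\log c\lambda)$. A sample size $t=O(p\lambda)$ in the Frobenius case, or $t=O((d+k)(p\lambda+\log pd))$ in the spectral case, ensures the following. With probability at least $9/10$, at most $8\lambda^{-p}c^{-4p-4}n$ points are mislabeled.*

**Lemma 2.1.** *There is a constant $c_0\ge20$ such that, on $c$-proximal input with $c\ge c_0$, a warm start can be found with probability at least $9/10$ while storing $O(k\log n)$ points. This takes two passes in the Frobenius case, and $O(1+\log\min\{n,d\}/\log c)$ passes in the spectral case.*

## 3 A Chain of Random Layers

This section proves a communication lower bound. Throughout, $m$ is larger than a suitable absolute constant. A *key* is a vector in $\{\pm1\}^m$. We write $\gamma$ for the law of an $m\times m$ matrix with independent standard Gaussian entries.

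Fix the constants
$$h=\tfrac1{2000},\qquad b=220000,\qquad q=2b+1,\qquad \kappa=\tfrac h{1000},$$
so that $bh=110$. We have not tried to optimize them. Define the square wave
$$\varphi(y)=\sum_{a=-b}^{b}(-1)^a\,\mathrm{sign}(y-ah).$$
This function is odd and takes values $\pm1$ away from the thresholds $ah$. It equals $(-1)^a$ on $(ah,(a+1)h)$ for $-b\le a<b$.

A matrix $M$ defines the *layer* $F(M,s)=\varphi(Ms/\sqrt m)$, where $\varphi$ acts on each coordinate.

### 3.1 Analysis of One Layer

For a matrix $M$ and a key $s$, put
$$y=\frac{Ms}{\sqrt m},\qquad \psi_i=\sum_{a=-b}^b\mathrm{sign}(y_i-ah),\qquad v=\frac{M^{\top}\psi}{\sqrt m}.$$
Call the pair $(M,s)$ *regular* if the following hold.

- **(R1)** Every $y_i$ lies in $[-5,5]$ and is at distance at least $\kappa$ from every multiple of $h$.
- **(R2)** $\|M\|\le8\sqrt m$.
- **(R3)** $\|v\|_\infty\le75q$ and $\|Mv\|_\infty\le75q\sqrt m$.

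In Section 4, (R1) will provide the margin and (R2) will bound the noise. Condition (R3) will limit the influence of a level on itself and on the previous level.

**Lemma 3.1.** *For all keys $s,s'$, the event that $(M,s)$ is regular and $F(M,s)=s'$ has $\gamma$-probability at least $2^{-m-m/64}$.*

Let $D_{s,s'}$ be $\gamma$ conditioned on this event. We also need two elementary facts. They are proved with Lemma 3.1 in Appendix B.

**Fact 3.1.** *At most $2^{m/2}$ keys lie within distance $\sqrt m/20$ of a given subspace of dimension at most $m/20$.*

**Fact 3.2.** *Let $Y\in\mathbb R^m$ have independent Gaussian coordinates with standard deviations in $[1/20,1]$, and suppose $|\mathbb EY|\le8\sqrt m$. Then $\Pr[\varphi(Y)=s']\le2^{-m+m/64}$ for every key $s'$.*

For a set $A$ of matrices with $\gamma(A)>0$, define the likelihood ratio
$$R_A(s,s')=D_{s,s'}(A)/\gamma(A).$$
Lemma 3.1 gives
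$$R_A(s,s')\le2^{m+m/64}\ \gamma\big(\|M\|\le8\sqrt m,\ F(M,s)=s'\ \big|\ A\big).\tag{2}$$
In particular, $\mathbb E R_A(s,s')\le2^{m/64}$ for independent uniform keys $s,s'$. The next lemma says that a short message about $M$ almost never makes the ratio large.

**Lemma 3.2.** *If $\gamma(A)\ge2^{-m^2/2000}$, then for independent uniform keys,*
$$\mathbb E_{s,s'}\big[R_A(s,s')\,\mathbf 1\{R_A(s,s')>2^{m/16}\}\big]\le2^{-m/3}.$$

*Proof.* Let $Q$ denote the left side. Define
$$B_s=\{s':R_A(s,s')>2^{m/16}\},\qquad f(M)=\mathbf 1\{\|M\|\le8\sqrt m\}\Pr_s[F(M,s)\in B_s],$$
and let $\eta=\mathbb E_\gamma[f\mid A]$. By (2), $Q\le2^{m/64}\eta$. Also $Q\ge2^{m/16-m}\,\mathbb E_s|B_s|$. Therefore
$$\mathbb E_s|B_s|\le2^{m-3m/64}\,\eta.\tag{3}$$

Let $t=\lfloor m/20\rfloor$. Draw $M\sim\gamma$ and independent uniform keys $s^1,\dots,s^t$. Let $P_i$ be the projection onto the span of $s^1,\dots,s^{i-1}$. Let $E_i$ be the event that $|MP_is^i|\le8m$ and $F(M,s^i)\in B_{s^i}$. Then
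$$\mathbb E_\gamma f^t\le\Pr[E_1\cap\dots\cap E_t].$$

Condition on $s^1,\dots,s^{i-1}$ and on $MP_i$. This determines $E_1,\dots,E_{i-1}$ and leaves $M(I-P_i)$ Gaussian. By Fact 3.1, the key $s^i$ is within $\sqrt m/20$ of the span with probability at most $2^{-m/2}$.

For any other $s^i$, the vector $Ms^i/\sqrt m$ has independent Gaussian coordinates with standard deviation in $[1/20,1]$. Its mean is $MP_is^i/\sqrt m$. If this mean is longer than $8\sqrt m$, then $E_i$ fails, and otherwise Fact 3.2 applies. By (3), the conditional probability of $E_i$ is at most
$$2^{-m/2}+2^{-m+m/64}\,\mathbb E_s|B_s|\ \le\ 2^{-m/2}+2^{-m/32}\eta.$$

Jensen's inequality gives $\mathbb E_\gamma f^t\ge\gamma(A)\eta^t$, and the hypothesis gives $\gamma(A)^{1/t}\ge2^{-m/64}$. Taking $t$-th roots,
$$2^{-m/64}\eta\le2^{-m/2}+2^{-m/32}\eta.$$
Thus $\eta\le2^{1-m/2+m/64}$, and $Q\le2^{1-m/2+m/32}\le2^{-m/3}$. ∎

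### 3.2 Analysis of the Chain

The *chain game* has players $0,1,\dots,L$, where $L=p+1$. Keys $s_0,\dots,s_L$ are independent and uniform. Player 0 receives $s_0$. Given the keys, each player $j\ge1$ independently receives a matrix $M_j\sim D_{s_{j-1},s_j}$, and nothing else.

There are $p$ rounds. In each round, the players write $S$ bits each on a common blackboard, in the order $L,L-1,\dots,0$. Finally, player $L$ writes a key $\hat s$.

**Theorem 3.1.** *If $pS\le m^2/4000$, then every protocol satisfies $\Pr[\,|\langle\hat s,s_L\rangle|\ge m/2\,]\le2^{-m/10}$.*

*Proof.* By averaging, we may assume that the protocol is deterministic. The inputs that produce a given partial transcript $\tau$ form a product set $A_0\times\dots\times A_L$. The set $A_j$ changes only when player $j$ speaks.

For $j\ge1$, write $R_j=R_{A_j}(s_{j-1},s_j)$, and call player $j$ *exposed* if $R_j>2^{m/16}$. Call player 0 exposed once he has spoken. Initially nobody is exposed.

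For $I\subseteq\{1,\dots,L\}$, consider the hybrid experiment in which the players in $I$ receive independent matrices from $\gamma$ instead. We denote it by a subscript $I$. The product structure gives
$$\Pr[\tau\mid s_0,\dots,s_L]=\Pr\nolimits_I[\tau\mid s_0,\dots,s_L]\prod_{i\in I}R_i.\tag{4}$$
Transcripts with $\gamma(A_i)=0$ for some $i\ge1$ have probability zero and are ignored.

**Claim.** *Fix a time and a player $j\ge1$. The probability that $j$ is exposed at that time, while no adjacent player is, is at most $2^{-m/5}$.*

If $j=1$ and player 0 has already spoken, the event is empty. Otherwise let $I=\{j-1,j,j+1\}\cap\{1,\dots,L\}$. On the event in question, the adjacent players contribute a factor of at most $2^{m/8}$ to (4). So its probability is at most
$$2^{m/8}\ \mathbb E_I\big[R_j\mathbf 1\{R_j>2^{m/16}\}\big].$$

In this hybrid, nobody who has spoken holds an input that depends on $s_{j-1}$ or $s_j$. These two keys are therefore uniform and independent of $\tau$. Given $\tau$, the expectation is at most $2^{-m/3}$ if $\gamma(A_j)\ge2^{-m^2/2000}$, by Lemma 3.2. It is always at most $2^{m/64}$.

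It remains to bound the chance that $A_j$ is small. Fix the inputs of all other players. The transcript is then determined by the messages of player $j$, so at most $2^{pS+m}$ transcripts are possible. In the hybrid, each occurs with probability $\gamma(A_j)$. Hence
$$\Pr\nolimits_I[\gamma(A_j)<2^{-m^2/2000}]\le2^{pS+m-m^2/2000}\le2^{-m}.$$
The total is at most $2^{m/8}(2^{-m/3}+2^{m/64-m})\le2^{-m/5}$, which proves the claim.

Apply the claim after every message of a player $j\ge1$, to that player. There are at most $(p+1)^2\le m^4$ messages. So, except with probability $m^42^{-m/5}$, a player $j\ge1$ becomes exposed only by speaking while an adjacent player is exposed.

Assume that this holds. We show by induction that after round $i$, no player $j\ge i$ is exposed. This is true for $i=0$. When round $i$ begins, the players $j\ge i-1$ are unexposed. Players $L,\dots,i$ all speak before player $i-1$, so each of them has only unexposed neighbors when he speaks. This completes the induction.

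After round $p$, players $L-1$ and $L$ are therefore unexposed. It follows that player $L$ is still unexposed after writing $\hat s$.

Now use (4) with $I=\{L\}$. In this hybrid, $s_L$ is independent of $\hat s$. By Hoeffding's inequality, the probability in the real game that $L$ is unexposed and $|\langle\hat s,s_L\rangle|\ge m/2$ is at most $2^{m/16}\cdot2e^{-m/8}$. Adding $m^42^{-m/5}$ gives at most $2^{-m/10}$. ∎

## 4 From Chains to Point Sets

**Theorem 4.1.** *There is an absolute constant $K$ with the following property. Let $c\ge1$, let $n$ be even, and suppose that*
$$1\le S\le\min\left\{\frac{d^2}{Kp^3},\ \frac{n^2}{(Kc^2)^{4p+4}}\right\}.$$
*Then there is a distribution on streams of $n$ points in $\mathbb R^d$, with $O(\log n)$-bit coordinates, such that:*

1. *Every stream is $c$-proximal in the spectral norm, with two clusters of equal size.*
2. *One fixed pair of centers is a warm start for all the streams.*
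3. *Every randomized $p$-pass algorithm with $S$ bits of memory mislabels at least $(Kc^2)^{-(2p+2)}n$ points, with probability at least $0.99$.*

### 4.1 The Construction

Let $L=p+1$ and $m=\lceil\sqrt{K_1pS}\rceil$. The constant $K_1\ge4000$ is chosen so large that Section 3 applies and $2^{-m/10}\le0.01$. Set
$$\theta=320\,c\sqrt q,\qquad \Lambda=\lceil\theta^2/\kappa\rceil,\qquad H=n/2,\qquad w=\Big\lfloor\frac H{4m\Lambda^{2L}}\Big\rfloor.$$
Note that $\Lambda=O(c^2)$. If $K$ is large enough, the hypothesis on $S$ gives $w\ge1$ and $d\ge(L+1)m+1$.

For $0\le j\le L$, let $w_j=w\Lambda^{2(L-j)}$ and $\beta_j=\sqrt{w_j/H}$. We will repeatedly use
$$\beta_j=\beta_0\Lambda^{-j},\qquad m\beta_0^2\le\tfrac14,\qquad |ah|\le110\le\theta\ \text{ for }|a|\le b.$$

Reserve one coordinate $e_0$ and disjoint blocks $V_0,\dots,V_L$ of $m$ coordinates each. Let $e_{j,i}$ be the $i$th basis vector of $V_j$. Draw an instance of the chain game. We place $s_j$ in $V_j$, and we place the rows $M_{j,i}$ of $M_j$ in $V_{j-1}$. Let $y_j$ and $v_j$ be the vectors that Section 3.1 associates with $(M_j,s_{j-1})$. We place $v_j$ in $V_{j-1}$ and set $v_{L+1}=0$.

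The stream consists of $H$ pairs $x,-x$, grouped into levels that arrive in the order $L,L-1,\dots,0$.

- **Level $j\ge1$.** For every $i\le m$ and $|a|\le b$, the level has $w_j$ copies of the pair with $x=x_{j,i,a}=u_{j,i,a}/\beta_j$, where
$$u_{j,i,a}=\frac{M_{j,i}}{\sqrt m}+(-1)^ae_{j,i}-\frac{ah\,\beta_{j-1}}\theta\,e_0.$$
- **Level 0.** The other levels use a fraction $f=qm\sum_{j\ge1}\beta_j^2\le q/\Lambda^2$ of the pairs. Each remaining pair has $x=x_0=(\theta e_0+\beta_0s_0)/(1-f)$.

The cluster $T_+$ takes $x_0$ from each pair of level 0. It takes $\mathrm{sign}(y_{j,i}-ah)\,x_{j,i,a}$ from each other pair. The second cluster is $T_-=-T_+$.

### 4.2 Verifying Proximity

**Lemma 4.1.** *The point set is $2c$-proximal in the spectral norm, and the centers $\pm\theta e_0$ have error at most $1/2$.*

*Proof.* Let $\mu$ be the centroid of $T_+$, so that $-\mu$ is the centroid of $T_-$.

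*The centroid.* The copies of $x_{j,i,a}$ contribute $\beta_j\,\mathrm{sign}(y_{j,i}-ah)\,u_{j,i,a}$ to $\mu$. Since $\varphi(y_j)=s_j$, summing gives
$$\mu=(\theta+\zeta)e_0+\sum_{j=0}^L\big(\beta_js_j+\beta_{j+1}v_{j+1}\big),\qquad|\zeta|\le qm\sum_{j\ge1}\beta_j\beta_{j-1}\le\frac q\Lambda.\tag{5}$$
The $j$th term of the first sum lies in $V_j$. By (R3),
$$|\mu-\theta e_0|\le\frac q\Lambda+\frac12+\frac{1+75q}{\Lambda}\le1.$$

*The margin.* For $j\ge1$, equation (5) gives
$$\langle x_{j,i,a},\mu\rangle=\Lambda(y_{j,i}-ah)+\frac{(M_jv_j)_i}{\sqrt m}+(-1)^a\Big(s_{j,i}+\frac{v_{j+1,i}}\Lambda\Big)-\frac{\Lambda\,ah\,\zeta}\theta.$$
By (R1), the first term has absolute value at least $\Lambda\kappa\ge\theta^2$. By (R3) and (5), the other terms add up to at most $152q\le\theta^2/2$ in absolute value. For level 0 we have $\langle x_0,\mu\rangle\ge\theta(\theta-1)-\frac12$. Hence
$$\langle x,\mu\rangle\ge\theta^2/2\qquad\text{for every }x\in T_+.\tag{6}$$

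*The noise.* Let $\Sigma$ be the covariance matrix of $T_+$. Then $\|Z\|^2=2H\|\Sigma\|$, so both clusters have $\Delta=2\sqrt{\|\Sigma\|}$.

Let $g$ be a unit vector. Bound the three terms of $u_{j,i,a}$ separately, using (R2) and the disjointness of the blocks. This gives
$$\sum_{j,i,a}\langle u_{j,i,a},g\rangle^2\le3\Big(64q+q+qm\sum_{j\ge1}\beta_{j-1}^2\Big)\le197q.$$
The variance in direction $g$ is at most the second moment about $x_0$. Since $|x_0|\le2\theta$, we obtain
$$g^\top\Sigma g\le2\cdot197q+2f|x_0|^2\le400q.$$
In the direction $e_{L,1}$, the variance is $q-\beta_L^2\ge4$. Therefore $4\le\Delta\le40\sqrt q$.

For centroids $\pm\mu$, being $2c$-proximal means that $\langle x,\mu\rangle\ge2c\Delta|\mu|$ on $T_+$. The right side is at most $2c\cdot40\sqrt q\cdot2\theta=\theta^2/2$, so (6) suffices. The centers $\pm\theta e_0$ have error at most $\sqrt2/\Delta\le1/2$. ∎

### 4.3 Proof of Theorem 4.1

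Each point has length at most $n$ and has at most $n$ nonzero coordinates. Round every coordinate toward zero to a multiple of $n^{-4}$. Opposite points remain opposite, and each point moves by at most $n^{-3}$. Thus $\mu$ and $\Delta$ change by $O(n^{-3})$, and $\langle x,\mu\rangle$ changes by $O(n^{-2})$. The factors of 2 in Lemma 4.1 absorb these changes. This proves items 1 and 2.

Player $j$ can construct level $j$ from his own input. The players can therefore simulate one pass per round by writing the algorithm's memory on the blackboard. After $p$ rounds, player $L$ obtains the algorithm's labels for level $L$, since that level comes first in the stream. Encode these labels as $\pm1$.

For each row $i$ and each of the $w$ copies, player $L$ computes
$$\sum_a(-1)^a\,\mathrm{label}(x_{L,i,a}).$$
If these labels are correct, the sum is $\varphi(y_{L,i})=s_{L,i}$. He sets $\hat s_i=1$ if more than half of the $w$ sums equal 1, and sets $\hat s_i=-1$ otherwise.

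A row can be decoded wrongly only if it contains at least $w/2$ mistakes. So if the algorithm makes fewer than $mw/8$ mistakes, then fewer than $m/4$ rows are decoded wrongly. Allowing for an exchange of the two cluster names, this implies $|\langle\hat s,s_L\rangle|\ge m/2$. By Theorem 3.1, that event has probability at most $0.01$.

Finally, $mw/8\ge n/(128\Lambda^{2L})\ge(Kc^2)^{-(2p+2)}n$ when $K$ is large enough. ∎

## 5 From Error Rates to Exact Recovery

**Theorem 5.1.** *Consider inputs that are $c$-proximal in the spectral norm, with $c\ge c_0$.*

*(a) For every $k$, all points can be labeled correctly with probability at least $9/10$, using $O(k\log n)$ points of memory and*
$$\frac{\log n}{4\log c-6}+O\Big(1+\frac{\log\min\{n,d\}}{\log c}\Big)\ \text{ passes}.$$

*(b) Let $k=2$, let $n$ be even and sufficiently large, and let $S\le d^2/\log^4n$. An $S$-bit algorithm that labels all points correctly with probability at least $1/2$ on every such input needs*
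$$p\ge\frac{\log(n^2/S)}{8\log c+4\log K}-1\ \text{ passes}.$$

*Proof.* For (a), obtain a warm start from Lemma 2.1. Then run Lloyd steps until the bound of Theorem 2.1 falls below one point.

For (b), suppose that $p$ is smaller. Then $S\le n^2/(Kc^2)^{4p+4}$. Also $p\le\log n$, so $S\le d^2/(Kp^3)$ for large $n$. This contradicts Theorem 4.1. ∎

The two bounds agree up to a constant factor when $S\le n^{2-\Omega(1)}$. If $c\to\infty$ and $c,d=n^{o(1)}$, both are $(\frac14+o(1))\log_cn$.

We now return to $\sigma$-separable data, for which the optimal cost with $k$ centers is at most $\sigma^2$ times the optimal cost with $k-1$ centers.

**Theorem 5.2.** *Consider inputs that are $c$-proximal in the Frobenius norm, with $c\ge c_0$.*

*(a) Every such input is $\sigma$-separable with $\sigma=1/(c-1)$, and its target partition is the unique optimal $k$-means partition.*

*(b) This partition can be found with probability at least $4/5$ in $p+2$ passes, using $O(k\log n+pn^{1/p})$ points of memory.*

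*(c) Let $k=2$, let $n$ be even, and suppose $d=\lfloor n^{1/(2p+3)}/(Kc^2)\rfloor\ge1$. Finding the partition with probability at least $1/2$ in $p$ passes requires more than $d^2/(Kp^3)$ bits. For fixed $c$ and $p$, this is the space occupied by $\Omega(n^{1/(2p+3)}/\log n)$ input points.*

*Proof.* (a) For any set $\nu$ of centers, the triangle inequality gives
$$\Big(\sum_rn_r\,\mathrm{dist}(\mu_r,\nu)^2\Big)^{1/2}\le\sqrt{\mathrm{cost}(\nu)}+N.$$
By (1), the open balls of radius $c\Delta_r$ about the centroids are disjoint. A set of $k-1$ centers misses one of them, so it costs at least $(c-1)^2N^2$. The target partition costs $N^2$, which proves separability.

For $k$ optimal centers, the right side of the display is at most $2N$. So these centers have error at most 2, after renaming. A Lloyd step leaves optimal centers unchanged, and Theorem 2.1 then forces their error to be zero.

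(b) Apply Lemma 2.1, followed by Theorem 2.2 with $\lambda=n^{1/p}$.

(c) Since $\|Z\|_F\le\sqrt d\,\|Z\|$, spectral $c\sqrt d$-proximity implies Frobenius $c$-proximity. Apply Theorem 4.1 with $c\sqrt d$ in place of $c$. Our choice of $d$ gives $n^2/(Kc^2d)^{4p+4}\ge d^2$, so only the first bound on $S$ is relevant. ∎

## A Proofs from Section 2

Both choices of norm satisfy $\|Y\|\le\|Y\|_*$. They also satisfy $\|YP\|_F\le\|Y\|_*$ for every orthogonal projection $P$ of rank at most $k$. If a point of $T_r$ receives the label $r'\ne r$, we say that the mistake *involves* $r$ and $r'$, and we write $D_x=|\mu_r-\mu_{r'}|$.

### A.1 Proof of Theorem 2.1

**Lemma A.1.** *Let $\mathrm{err}(\nu)=\varepsilon\le c/8$, and let $P$ be the projection onto the span of the vectors $\delta_r=\nu_r-\mu_r$. Every point mislabeled by $\nu$ satisfies $D_x\le(4\varepsilon/c)\,|Pz_x|$.*

*Proof.* Suppose that $x\in T_r$ receives the label $r'$. Expanding $|x-\nu_{r'}|^2\le|x-\nu_r|^2$ and using proximity gives
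$$2\langle z_x,\delta_{r'}-\delta_r\rangle\ge c(\Delta_r+\Delta_{r'})D_x-2D_x|\delta_{r'}|-|\delta_r|^2.$$
We have $|\delta_{r'}|\le c\Delta_{r'}/8$. By (1), we also have $|\delta_r|\le c\Delta_r/8\le D_x/8$. So the right side is at least $\frac c2(\Delta_r+\Delta_{r'})D_x$. The left side is at most $2\varepsilon(\Delta_r+\Delta_{r'})|Pz_x|$. ∎

**Lemma A.2.** *Let $\nu$ be as in Lemma A.1. Take a multiset of input points with weights $\omega_x\ge0$. Suppose that the matrix $Z_\omega$ with rows $\sqrt{\omega_x}\,z_x$ satisfies $\|Z_\omega\|_*\le gN$. Let $m_r$ be the total weight of the mistakes involving $r$, and let*
$$e_r=\sum_x\omega_x\big(\mathbf 1[\nu\text{ labels }x\text{ by }r]-\mathbf 1[x\in T_r]\big)(x-\mu_r).$$
*Then*
$$\sum_r\frac{m_r}{n_r}\le\frac{16g^2\varepsilon^2}{c^4}\qquad\text{and}\qquad\Big(\sum_r\frac{|e_r|^2}{n_rN^2}\Big)^{1/2}\le\frac{6g^2\varepsilon}{c^2}.$$

*Proof.* By Lemma A.1, the sum of $\omega_xD_x^2$ over all mistakes is at most $(4\varepsilon gN/c)^2$. By (1), this sum is at least $c^2\sum_rm_r\Delta_r^2$. This proves the first bound.

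A point wrongly removed from $T_r$ contributes $-\omega_xz_x$ to $e_r$. A point wrongly added contributes $\omega_xz_x$ plus a vector of length $\omega_xD_x$. By Cauchy–Schwarz,
$$|e_r|\le\sqrt{m_r}\,\big(\|Z_\omega\|+4\varepsilon gN/c\big)\le\tfrac32gN\sqrt{m_r}.$$
The second bound now follows from the first. ∎

To prove the theorem, apply Lemma A.2 to the whole input, with unit weights and $g=1$. The number of mistakes is $\frac12\sum_rm_r\le8\varepsilon^2n/c^4$.

The new cluster $r$ has $n'_r\ge n_r-m_r\ge\frac34n_r$ points, and its centroid is $\mu_r+e_r/n'_r$. So the new error is at most $\frac43\cdot6\varepsilon/c^2=8\varepsilon/c^2$. Iterating gives the last assertion. ∎

### A.2 Proof of Theorem 2.2

Suppose that a pass begins with error $\varepsilon\le1$. We show that it ends with error at most $\varepsilon/(c^2\sqrt\lambda)$, except with probability $1/(10p)$. The theorem then follows from a union bound and the first assertion of Theorem 2.1.

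The slots hold independent samples, and each equals $x$ with probability $|y_x|^2/W$. Serving every $T_r$ by $\nu_r$ shows that $W\le\|Z\|_F^2+N^2$. Thus $W\le2N^2$ in the Frobenius case, and $W\le(d+k)\|Z\|^2$ in the spectral case.

*Remote points.* Call $x$ *remote* if $|y_x|\ge|z_x|/2>0$. We claim that a point $x\in T_r$ is remote if some centers of error at most 1 mislabel it. For that mistake, Lemma A.1 and (1) give $|z_x|\ge5D_x\ge100\Delta_r$.

If $\ell(x)=r$, then $|y_x-z_x|\le\Delta_r\le|z_x|/2$. If $\ell(x)=r'\ne r$, then Lemma A.1 applied to $\nu$ gives
$$|y_x-z_x|\le|\mu_r-\mu_{r'}|+\Delta_{r'}\le|z_x|/2.$$
This proves the claim. It also shows that $x$ is within $|z_x|+D_x\le3|y_x|$ of both centroids involved in its mistake.

*The noise of the sample.* Form $Z_\omega$ from the remote samples only. Each of its rows has squared length at most $4W/t$. In the Frobenius case, this already gives $\|Z_\omega\|_*\le3N$.

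For the spectral case we use the matrix Chernoff bound [22]. Consider a sum of independent positive semidefinite $d\times d$ matrices, each of norm at most $B$, whose expectation has norm at most $u$. The bound says that the norm of the sum exceeds $9u$ with probability at most $d(e/9)^{9u/B}$.

Here $\mathbb E Z_\omega^\top Z_\omega\preceq Z^\top Z$ and $B=4(d+k)\|Z\|^2/t$. So if $t\ge(d+k)\ln(20pd)$, then $\|Z_\omega\|_*\le3N$ except with probability $1/(20p)$. Assume from now on that this inequality holds.

*The sampling error.* Define
$$\xi_r=\sum_{x:\,\ell(x)=r}(x-\mu_r)+\sum_{\text{samples }x}\omega_x\big(\mathbf 1[x\in T_r]-\mathbf 1[\ell(x)=r]\big)(x-\mu_r).$$
Every point mislabeled by $\nu$ can be sampled, so $\mathbb E\xi_r=\sum_{x\in T_r}(x-\mu_r)=0$. Let $m_r$ count the mistakes of $\nu$ on the whole input that involve $r$. Each of these has $|x-\mu_r|\le3|y_x|$, so $\mathbb E|\xi_r|^2\le9Wm_r/t$.

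Put $\xi^2=\sum_r|\xi_r|^2/(n_rN^2)$. By Lemma A.2,
$$\mathbb E\xi^2\le\frac{144\,W\varepsilon^2}{tN^2c^4}.$$
Take $t\ge11520\,p\lambda W/N^2$, which the stated sample sizes allow. Markov's inequality then gives $\xi\le\varepsilon/(2c^2\sqrt\lambda)$, except with probability $1/(20p)$.

*The steps in memory.* Suppose that $\nu'$ has error $\varepsilon'\le1$. Let $\hat n_r$ be the denominator in line 12. The new center is
$$\mu_r+(\xi_r+e_r)/\hat n_r,$$
where $e_r$ is the vector of Lemma A.2 for $\nu'$ and the remote samples.

Apply the first bound of that lemma to $\nu$ on the input, and to $\nu$ and $\nu'$ on the remote samples. This gives
$$|\hat n_r-n_r|\le(16+144+144)\,n_r/c^4\le n_r/4.$$
By the second bound with $g=3$, the new error is at most
$$\tfrac43\big(\xi+54\varepsilon'/c^2\big)\le\tfrac43\xi+\tfrac15\varepsilon'.$$
So the error stays at most 1, and after $J$ steps it is at most $\frac53\xi+5^{-J}\varepsilon$. This is at most $\varepsilon/(c^2\sqrt\lambda)$ once $5^J\ge6c^2\sqrt\lambda$. ∎

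### A.3 Proof of Lemma 2.1

Let $X$ be the data matrix. The matrix $C=X-Z$ has the target centroids as rows, so its rank is at most $k$. We first find a projection $P$ with
$$\|XP-C\|_F=O(c^{1/4})\,N.\tag{7}$$
In the Frobenius case, or if $\min\{n,d\}<2k$, the identity will do.

Otherwise we use Theorem 1.2 of [10]. Let $\Omega$ be an $n\times2k$ standard Gaussian matrix, and let $P$ be the projection onto the range of $(X^\top X)^aX^\top\Omega$. For $2\le k\le\min\{n,d\}/2$, that theorem states that
$$\mathbb E\|X-XP\|\le\Big(1+4\sqrt{\tfrac{2\min\{n,d\}}{k-1}}\Big)^{1/(2a+1)}\sigma_{k+1}(X),$$
where $\sigma_{k+1}(X)$ is the $(k+1)$st singular value. Here $\sigma_{k+1}(X)\le\|Z\|$.

Generating the rows of $\Omega$ on the fly, we compute a basis for this range in $a+1$ passes with $O(k)$ stored vectors. Take $a=\lceil\log\min\{n,d\}/\log c\rceil$. With probability at least $19/20$, we then have $\|X-XP\|=O(c^{1/4})\|Z\|$. Since $XP-C$ has rank at most $3k$, equation (7) follows.

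In one further pass, run the algorithm of [5, Theorem 3.2] on the rows of $XP$. It stores $O(k\log n)$ points and, with high probability, returns $k$ centers that are a constant-factor approximation for $k$-means. Their cost is therefore $O(\|XP-C\|_F^2)$.

Let $\nu_r$ be the returned center nearest to $\mu_r$. By the triangle inequality,
$$\sum_rn_r|\nu_r-\mu_r|^2=O(\|XP-C\|_F^2).$$
Thus $\mathrm{err}(\nu)=O(c^{1/4})\le c/8$ for $c\ge c_0$, and the $\nu_r$ are distinct by (1). By Theorem 2.1, one Lloyd step turns them into a warm start. ∎

## B Proofs from Section 3

### B.1 Proof of Lemma 3.1

Let $u=s/\sqrt m$, and write $M=yu^\top+M'$ with $M'=M(I-uu^\top)$. The vector $y$ is standard Gaussian and is independent of $M'$.

A standard Gaussian lies within $\kappa$ of a multiple of $h$ with probability at most $2\kappa(1/h+1)$. It lies outside $[-5,5]$ with probability less than $10^{-6}$. Condition (R1) is symmetric and $\varphi$ is odd. Hence (R1) and $\varphi(y)=s'$ hold together with probability at least $2^{-m}(0.997)^m$.

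Fix such a $y$. Each $\psi_i$ is an odd integer with $|\psi_i|\le q$, so $0<|\psi|\le q\sqrt m$. Define
$$\hat\psi=\psi/|\psi|,\qquad g=M'^\top\hat\psi,\qquad g'=(I-\hat\psi\hat\psi^\top)M'g.$$
The vector $g$ has law $\mathcal N(0,I-uu^\top)$ and is independent of $(I-\hat\psi\hat\psi^\top)M'$. Given $g$, the vector $g'$ therefore has law $\mathcal N(0,|g|^2(I-\hat\psi\hat\psi^\top))$.

Šidák's inequality [21] states that a centered Gaussian vector $G$ satisfies $\Pr[\forall i:|G_i|\le t]\ge\prod_i\Pr[|G_i|\le t]$. Apply it to $g$ and then to $g'$. Also use the standard Gaussian bound $\Pr[\|M'\|>3\sqrt m]\le e^{-m/2}$. With probability at least $(1-10^{-6})^{2m}-e^{-m/2}\ge(0.999)^m$, we have
$$\|g\|_\infty\le5,\qquad\|g'\|_\infty\le5|g|,\qquad\|M'\|\le3\sqrt m.$$

These inequalities imply (R2), because $|y|\le5\sqrt m$. For (R3), we use $g\perp u$ to compute
$$v=\frac{|\psi|}{\sqrt m}\big(\langle y,\hat\psi\rangle u+g\big),\qquad\frac{Mv}{\sqrt m}=\frac{|\psi|}m\big(\langle y,\hat\psi\rangle y+|g|^2\hat\psi+g'\big).$$
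Every coordinate of $v$ is at most $10q$ in absolute value. In the second expression, each of the three terms contributes at most $25q$ to a coordinate. So (R3) holds.

The lemma follows because $0.997\cdot0.999>2^{-1/64}$. ∎

### B.2 Proofs of Facts 3.1 and 3.2

For Fact 3.1, take a $(\sqrt m/20)$-net of the ball of radius $\sqrt m$ in the subspace, with at most $60^{m/20}$ points. A key near the subspace is within $\sqrt m/10$ of a net point. It therefore differs from that point's sign pattern in at most $m/100$ positions. The number of such keys is at most $60^{m/20}\,2^{0.081m}\le2^{m/2}$. ∎

For Fact 3.2, note that at most $64m/10^4\le m/128$ coordinates have $|\mathbb EY_i|>100$. Consider any other coordinate. The total variation distance between $Y_i$ and $Y_i+h$ is at most $20h/\sqrt{2\pi}\le0.004$. Moreover, $\varphi(Y_i+h)=-\varphi(Y_i)$ almost surely on the event $|Y_i|\le109$, which fails with probability less than $10^{-6}$.

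Each value of $\varphi(Y_i)$ thus has probability at most $0.5021\le2^{-127/128}$. By independence,
$$\Pr[\varphi(Y)=s']\le2^{-(127/128)^2m}\le2^{-m+m/64}.\qquad∎$$
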